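# Ellipsoidal Calculus for Commuting Multiplicative Uncertainty, with Loss Independent of the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ellipsoid propagated through $k$ uncertain gain stages can overestimate the true uncertainty by a factor that is unbounded in $k$. We show that this is avoidable whenever the stages commute, as element-wise gains do. For arbitrary bounded sets of commuting real $n\times n$ matrices with a full-dimensional output set, some chain of ellipsoids overestimates every width of the output set by at most $2^{O(n)}$, whatever $k$ is. The constant in the exponent is large. If the stages are finite unions of ellipsoids, one convex program of polynomial size finds such a chain.

The proof rests on a theorem about arbitrary complex normed spaces: the nuclear and supremum norms of a multilinear form of rank $n$ differ by at most $2^{O(n)}$, at any order. When the gains lie in complex ellipsoids whose centers have no zero entry, we also give a randomized polynomial-time covering ellipsoid that is no more conservative than enlarging each stage by $29\sqrt n$. The order $\sqrt n$ is optimal.

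## 1.1 INTRODUCTION

Consider an array of $n$ sensors whose response $z\in\mathbf C^n$ to the desired signal is known only to lie in a set $\mathcal K$. Given the covariance $R$ of the array output, a robust beamformer solves

$$
\begin{array}{ll}\text{minimize}& w^*Rw\\ \text{subject to}& \mathbf{Re}\,w^*z\ge 1\quad\forall z\in\mathcal K.\end{array}\tag{1.1}
$$

Lorenz and Boyd [13] solve (1.1) in $O(n^3)$ operations when $\mathcal K$ is an ellipsoid. They also observe that the response is a product, since the array manifold is multiplied by the uncertain gains of the signal paths. With $k$ such factors,

$$
\mathcal K=\{g_1\circ\cdots\circ g_k\mid g_i\in\mathcal G_i\},\tag{1.2}
$$

where $\circ$ is the Hadamard product. This set is generally not convex. Their remedy is to cover the product of two ellipsoids by a third.

A covering ellipsoid gives a safe design, but it may be much too large. When the construction is repeated, the excess from one stage is amplified by the next. This is known as the *wrapping effect*. We ask whether it is inherent in the use of ellipsoids for (1.2), and show that it is not.

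### 1.1.1 Previous work

The product formulas in [13, §1.6] combine the Schur product theorem with the sum formulas of Kurzhanski and Vályi [10]. No bound on their conservatism is given. For two ellipsoids, the constraint in (1.1) has an exact semidefinite description, due to Hildebrand [8]. With more factors, it contains the spectral norm of a higher-order tensor. Taking a minimum-volume ellipsoid after each stage gives a guarantee that deteriorates exponentially in $k$.

Neumaier [16] studies wrapping in ellipsoid arithmetic. For a known linear system with additive uncertainty, Girard et al. [7] show how to avoid wrapping. For uncertain system matrices, El Ghaoui and Calafiore [6] propagate ellipsoids by solving a semidefinite program at each step. We use a certificate of a standard type [2], [17], but choose all the ellipsoids together. Our contribution is the bound on the resulting loss.

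The time-invariant analog of a chain of ellipsoids is a common quadratic Lyapunov function. Ando and Shih [1] quantify its conservatism for general matrices. For commuting matrices, existence results are given by Narendra and Balakrishnan [14] and by Clouâtre and Mbacke [3]. For the powers of a single matrix, the Kreiss matrix theorem [9] bounds its conditioning uniformly. We extend that uniform bound to every bounded commutative semigroup of matrices.

For Euclidean tensor norms, the worst ratio of the Frobenius norm to the spectral norm is exponential in the order [12]. The closest published result to our Theorem 2 that we know of is due to Eisenmann and Uschmajew [5]. They show that this ratio is less than $\sqrt e$ for real tensors of rank two. Ellipsoids that are not centered at the origin lead to non-Euclidean norms, so we need arbitrary norms as well as arbitrary rank.

### 1.1.2 Chains and multilinear forms

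Let $\mathcal M_1,\dots,\mathcal M_k$ be nonempty bounded sets of real $n\times n$ matrices, and let $b\in\mathbf R^n$. The *output set* is

$$
\mathcal K=\{M_k\cdots M_1b\mid M_i\in\mathcal M_i\}.
$$

We say that the stages *commute* if any two members of $\bigcup_i\mathcal M_i$ commute. Separating real and imaginary parts puts (1.2) in this form, with commuting stages in dimension $2n$.

A *chain* is a sequence of ellipsoids with $b\in\mathcal E_0$ and $M\mathcal E_{i-1}\subseteq\mathcal E_i$ for all $M\in\mathcal M_i$. Its last member covers $\mathcal K$. The width of a set $X$ in direction $c$ is

$$
\operatorname{wid}(X,c)=\sup_{z,z'\in X}c^T(z-z').
$$

Now let $V_1,\dots,V_k$ be finite-dimensional complex normed spaces, and let $F$ be a multilinear form on their product. Define

$$
\|F\|=\max_{\|x_i\|\le1}|F(x_1,\dots,x_k)|,
$$

$$
\|F\|_{\rm nuc}=\min\Big\{\sum_m\prod_i\|\ell_{mi}\|\ \Big|\ F(x)=\sum_m\prod_i\ell_{mi}(x_i)\Big\},
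$$

where the $\ell_{mi}$ are linear functionals. These are the injective and projective tensor norms, and $\|F\|\le\|F\|_{\rm nuc}$. For $k=0$, both are the absolute value.

A *commuting realization of size $n$* is a representation

$$
F(x)=c^TM_1(x_1)\cdots M_k(x_k)\,b,\tag{1.3}
$$

where $b,c\in\mathbf C^n$, the maps $M_i:V_i\to\mathbf C^{n\times n}$ are linear, and all their values commute. A form of tensor rank $n$ has such a realization with diagonal matrices.

### 1.1.3 Main results

Throughout, $C=10^{16}$. We have not tried to reduce this constant.

**Theorem 1** *Suppose that the stages commute and that $\mathcal K$ lies in no affine hyperplane. Then there is a chain with*

$$
\operatorname{wid}(\mathcal E_k,c)\le 4(n+1)^{3/2}C^{n+1}\operatorname{wid}(\mathcal K,c)\quad\text{for all }c\in\mathbf R^n.
$$

*If each $\mathcal M_i$ is a finite union of ellipsoids, such a chain is obtained from the determinant maximization problem (1.12), whose size is polynomial in that of the data.*

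The safety margin in the beamformer of [13] is half the width of the covering ellipsoid in the direction of the weight vector. Theorem 1 therefore bounds this margin, for all weight vectors at once, by a multiple of the least possible margin. The multiple does not depend on the number, shape or size of the stages.

Theorem 1 is derived from the following result.

**Theorem 2** *If a multilinear form on complex normed spaces has a commuting realization of size $n$, then $\|F\|_{\rm nuc}\le C^n\|F\|$.*

A much smaller constant is available for circularly symmetric stages, if conservatism is measured by the level of uncertainty, as is customary in robust optimization [2]. Let

$$
\mathcal G_i(\rho)=\{b_i\circ(\mathbf 1+\rho A_iu)\mid u\in\mathbf C^{d_i},\ \|u\|\le1\},\tag{1.4}
$$

and let $\mathcal K(\rho)\subset\mathbf C^n$ be the product (1.2) of these sets. Every complex ellipsoid whose center has no zero entry has the form $\mathcal G_i(1)$.

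**Theorem 3** *For stages (1.4) and $0<\beta<1$, a randomized algorithm computes an ellipsoid $\mathcal E$ that always contains $\mathcal K(1)$ and, with probability at least $1-\beta$, satisfies*

$$
\mathcal E\subseteq\operatorname{conv}\mathcal K(29\sqrt n).
$$

*The number of arithmetic operations is polynomial in the input size and $\log(1/\beta)$. For some instances, no ellipsoid satisfies both inclusions with $29\sqrt n$ replaced by a number less than $\sqrt n$.*

Thus the beamformer designed for $\mathcal E$ is safe, and its output power is at most the exact optimal value of (1.1) for $\mathcal K(29\sqrt n)$.

### 1.1.4 Outline of the paper

In §1.2 we give two examples of wrapping. Theorem 2 is proved in §1.3. In §1.4 we convert it into a chain of ellipsoids and prove Theorem 1. Theorem 3 is proved in §1.5, which is independent of §1.3 and §1.4. We summarize in §1.6.

## 1.2 TWO EXAMPLES

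Consider a single antenna followed by $k$ stages with gains $1+\mathrm i\epsilon u$, where $u\in[-1,1]$ and $\epsilon=k^{-1/2}$. These model small phase errors. Every product has modulus less than $\sqrt e$.

Apply the expansion of [13] one stage at a time. The center remains at $1$. The set $X$ of deviations from the center is replaced by a set containing the geometrical sum

$$
X+\mathrm i\epsilon[-1,1]+\mathrm i\epsilon[-1,1]X.
$$

If $X$ has half-widths $p$ and $q$ along the real and imaginary axes, the new half-widths are at least $p+\epsilon q$ and $q+\epsilon+\epsilon p$. After $k$ stages,

$$
1+p+q\ge(1+\epsilon)^k\ge2^{\sqrt k}.
$$

The loss is therefore unbounded even for one antenna.

The second example shows that commutativity cannot be dropped from Theorem 1; compare [1]. Let $b=(1,1)$, and let each stage consist of the maps $z\mapsto z_jv$, with $j\in\{1,2\}$ and $v\in\{\pm1\}^2$. Then $\mathcal K=\{\pm1\}^2$.

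If $\mathcal E_{i-1}$ has a point with a coordinate of modulus $h$, then $\mathcal E_i$ contains $[-h,h]^2$. Its half-widths along the two diagonals are at least $\sqrt2h$. The sum of the squared half-widths of an ellipsoid is the same in all orthonormal bases, so its half-width along some coordinate axis is also at least $\sqrt2h$. Every chain therefore loses a factor of at least $2^{k/2}$.

## 1.3 NORMS OF COMMUTING PRODUCTS

Commuting complex matrices can be triangularized simultaneously. We assume that the matrices in (1.3) are lower triangular, and write $a_{i\alpha}(x)$ for the $\alpha$th diagonal entry of $M_i(x)$.

For a set $G$ of indices, let $V_G=\bigotimes_{i\in G}V_i$. Its unit ball is the convex hull of the tensor products of unit vectors. Its dual is then the space of forms in the variables of $G$, with the norm $\|\cdot\|$. The product of the $M_i$, $i\in G$, extends to a linear map $M_G$ on $V_G$, with diagonal entries $a_{G\alpha}=\bigotimes_{i\in G}a_{i\alpha}$.

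The proof distinguishes two situations. If the forms $a_{G\alpha}$ are nearly parallel, we use a Taylor expansion. If they are not, the variables in $G$ can be used to reduce the size of the realization.

### 1.3.1 Elimination

**Lemma 1** *For any $G$, there are $x_1,\dots,x_n$ in the unit ball of $V_G$ and forms $\lambda_1,\dots,\lambda_n$ in the variables of $G$ such that*

$$
F=\sum_{l=1}^n\lambda_l\otimes F(x_l,\cdot),\qquad\|\lambda_l\|\le2^{l-1}.\tag{1.5}
$$

*The form $\lambda_l$ is realized by the leading $l\times l$ blocks of the $M_i$. The form $F(x_l,\cdot)$, in the remaining variables, has norm at most $\|F\|$ and a commuting realization of size $n-l+1$.*

*Proof:* Put $Lx=M_G(x)b$. Let $U_l$ be the subspace on which the first $l$ coordinates of $Lx$ vanish, with $U_0=V_G$.

Given $x$, start with $r_0=x$. If $U_l=U_{l-1}$, put $x_l=0$, $\lambda_l=0$ and $r_l=r_{l-1}$. Otherwise, let $x_l$ be a unit vector of $U_{l-1}$ that maximizes $|(Lx_l)_l|$, and put

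$$
\lambda_l(x)=\frac{(Lr_{l-1})_l}{(Lx_l)_l},\qquad r_l=r_{l-1}-\lambda_l(x)x_l\in U_l.
$$

Then $|\lambda_l(x)|\le\|r_{l-1}\|$ and $\|r_l\|\le2\|r_{l-1}\|$. Since $Lr_n=0$, we have $Lx=\sum_l\lambda_l(x)Lx_l$, which gives (1.5).

By induction, $\lambda_l(x)$ is a linear combination of the first $l$ coordinates of $Lx$, so the leading blocks realize it. The first $l-1$ coordinates of $Lx_l$ vanish, so the trailing blocks realize $F(x_l,\cdot)$. □

**Lemma 2** *A form in $k$ variables with a commuting realization of size $n$ satisfies $\|F\|_{\rm nuc}\le4^n2^k\|F\|$.*

*Proof:* Apply Lemma 1 to one variable and use induction on $k$, noting that $\sum_l2^{l-1}4^{n-l+1}\le2\cdot4^n$. □

### 1.3.2 First-order forms

Fix unit functionals $y_i\in V_i^*$ and unit vectors $\xi_i\in V_i$ with $y_i(\xi_i)=1$. A *first-order form* on $G$ is

$$
W_G(x)=\sum_{i\in G}u_i(x_i)\prod_{i'\in G\setminus\{i\}}y_{i'}(x_{i'}),
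$$

where $u_i\in V_i^*$ and $u_i(\xi_i)=0$.

**Lemma 3**

*(a) Every first-order form satisfies $\|W_G\|_{\rm nuc}\le24\|W_G\|$.*

*(b) Let $0<\kappa\le1/3$. If $\|\bigotimes_{i=1}^k(y_i+u_i)-\bigotimes_{i=1}^ky_i\|\le\kappa/45$, then $\|W_G\|_{\rm nuc}\le\kappa$ for every $G$.*

*Proof:* For $v\in\ker y_i$, let $\phi_i(v)=\|\xi_i+v\|-1$. This function is convex and nonnegative, and it vanishes at zero. Call $(v_i)_{i\in G}$ *admissible* if $v_i\in\ker y_i$ and $\sum\phi_i(v_i)\le1$. In that case $\prod\|\xi_i+v_i\|\le e$. Multiplying the $v_i$ by numbers in $[0,1]$ preserves admissibility. Define

$$
\omega=\max\Big\{\sum_{i\in G}|u_i(v_i)|\ \Big|\ v\text{ admissible}\Big\}.
$$

If $\omega=0$, then $W_G=0$, so assume $\omega>0$. By convexity, any $v_i\in\ker y_i$ satisfy

$$
\sum|u_i(v_i)|\le\omega\max\Big\{1,\sum\phi_i(v_i)\Big\}.
$$

Let $|\zeta|=1/\omega$. Choose a unit vector $x_i$ at which $y_i+\zeta u_i$ attains its norm in modulus, with its phase chosen so that $s_i=y_i(x_i)\in[0,1]$. For $v_i=x_i-s_i\xi_i$, the triangle inequality gives $\phi_i(v_i)\le1-s_i$. Hence

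$$
\|y_i+\zeta u_i\|\le s_i+|u_i(v_i)|/\omega\le1-\phi_i(v_i)+|u_i(v_i)|/\omega.
$$

Summing gives $\sum(\|y_i+\zeta u_i\|-1)\le1$, so $\prod\|y_i+\zeta u_i\|\le e$. Since $W_G$ is the coefficient of $\zeta$ in $\bigotimes_{i\in G}(y_i+\zeta u_i)$, Cauchy's formula gives

$$
\|W_G\|_{\rm nuc}\le e\,\omega.\tag{1.6}
$$

Any finite family of complex numbers $z_i$ has a subfamily whose sum has modulus at least $\pi^{-1}\sum|z_i|$. Apply this to $u_i(v_i)$ for a maximizing admissible $v$, and set the other $v_i$ to zero. Since $W_G(\xi+v)=\sum u_i(v_i)$, we obtain $\omega\le\pi e\|W_G\|$. This proves (a), because $\pi e^2<24$.

For (b), suppose that $\omega>\eta=\kappa/3$. By scaling and passing to a subfamily, we find an admissible $v$ with $\sum|u_i(v_i)|\le\eta$ and $|\sum u_i(v_i)|\ge\eta/\pi$. Then

$$
\Big|\prod_{i\in G}(1+u_i(v_i))-1\Big|\ge\frac\eta\pi-(e^\eta-1-\eta)\ge\frac\eta\pi-\eta^2>\frac{e\eta}{15}.
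$$

With $v_i=0$ outside $G$, the left side is the modulus of $\bigotimes(y_i+u_i)-\bigotimes y_i$ at $\xi+v$. By hypothesis it is at most $e\eta/15$, a contradiction. Hence $\omega\le\kappa/3$, and (1.6) applies. □

### 1.3.3 The clustered case

Fix $\kappa=10^{-7}$ and $\delta=\kappa/135$. We call $G$ *clustered* if

$$
\operatorname{dist}(a_{G\alpha},\mathbf C\,a_{G1})<\delta\|a_{G\alpha}\|,\qquad\alpha=1,\dots,n,\tag{1.7}
$$

where distance is measured in $\|\cdot\|$. In particular, all the $a_{G\alpha}$ are then nonzero. The empty set is clustered.

**Lemma 4** *If $\{1,\dots,k\}$ is clustered, then $\|F\|_{\rm nuc}\le C_1^n\|F\|$, where $C_1=10^7$.*

*Proof:* Let $y_i=a_{i1}/\|a_{i1}\|$, and choose unit vectors $\xi_i$ with $y_i(\xi_i)=1$. Write $y$, $\xi$ and $a_\alpha$ for the products over all indices.

By (1.7), $a_\alpha=ty+r$ for some scalar $t$ and some form $r$ with $\|r\|<\delta\|a_\alpha\|$. Thus $|a_\alpha(\xi)|\ge(1-2\delta)\|a_\alpha\|$, and

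$$
\Big\|\frac{a_\alpha}{a_\alpha(\xi)}-y\Big\|=\frac{\|r-r(\xi)y\|}{|a_\alpha(\xi)|}\le3\delta=\frac\kappa{45}.
$$

Write $a_{i\alpha}/a_{i\alpha}(\xi_i)=y_i+u_{i\alpha}$, and let $W_{G\alpha}$ be the first-order form built from the $u_{i\alpha}$. Lemma 3(b) gives $\|W_{G\alpha}\|_{\rm nuc}\le\kappa$ for all $G$ and $\alpha$.

Define norm-one projections $J_ix=y_i(x)\xi_i$, and operators on $V_G$ by

$$
J_G=\bigotimes_{i\in G}J_i,\qquad D_G=\sum_{i\in G}(I-J_i)\otimes J_{G\setminus\{i\}}.
$$

For disjoint sets $G_1,\dots,G_j$, let $F_{G_1\cdots G_j}$ be $F$ composed with $D_{G_g}$ on each $G_g$ and with $J_i$ on every other variable. Put

$$
m_j=\max_{G_1,\dots,G_j}\|F_{G_1\cdots G_j}\|_{\rm nuc},\qquad\mu=\max_{0\le l<n}m_l.
$$

*Step 1: the Taylor expansion.* Expanding $I=J_i+(I-J_i)$ in each variable gives $F=\sum_jF^{(j)}$, where $F^{(j)}$ collects the terms with exactly $j$ factors $I-J_i$.

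We use the familiar decoupling by random coloring. For $j\ge1$, assign each index independently and uniformly to one of $G_1,\dots,G_j$. A given set of $j$ indices receives distinct colors with probability $j!/j^j\ge e^{-j}$. Hence $\mathbf E\,F_{G_1\cdots G_j}=(j!/j^j)F^{(j)}$, and

$$
\|F^{(j)}\|_{\rm nuc}\le e^jm_j.
$$

This bound also holds for $j=0$.

*Step 2: terms of high degree.* Fix $G_1,\dots,G_j$, and put

$$
Z_g(x)=M_{G_g}(D_{G_g}x),\qquad Y_g=\prod_{i\in G_g}M_i(\xi_i).
$$

The matrix $Z_g(x)-W_{G_g\alpha}(x)Y_g$ has $\alpha$th diagonal entry zero. A product of $n$ commuting triangular matrices vanishes if the $\alpha$th factor has $\alpha$th diagonal entry zero for each $\alpha$.

Expand $Z_1\cdots Z_j$ one factor at a time, keeping a counter $\alpha$ that starts at $1$. At factor $g$, write

$$
Z_g=(Z_g-W_{G_g\alpha}Y_g)+W_{G_g\alpha}Y_g,
$$

and advance the counter in the first branch only. A branch that advances $n$ times is zero and is discarded. Now multiply out the parentheses in the surviving branches. This gives at most $3^j$ terms. In each term, $l<n$ of the factors are $Z_g$, and the other $j-l$ have the form $\pm W_{G_g\alpha}Y_g$.

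The corresponding term of $F_{G_1\cdots G_j}$ is a product of forms in disjoint variables. There are $j-l$ factors $W_{G_g\alpha}$. The remaining factor is one of the forms defining $m_l$, with some variables fixed at $\xi_i$. The term therefore has nuclear norm at most $\kappa^{j-l}m_l$.

It follows that $m_j\le3^j\mu$ for all $j$, and that $m_j\le3^j\kappa^{j-n}\mu$ for $j\ge n$. By Step 1,

$$
\sum_{j\ge2n}\|F^{(j)}\|_{\rm nuc}\le2(9e^2\kappa)^n\mu,\qquad\|F\|_{\rm nuc}\le2\cdot67^n\mu.\tag{1.8}
$$

*Step 3: terms of low degree.* Choose $l<n$ and $H=F_{G_1\cdots G_l}$ with $\|H\|_{\rm nuc}=\mu$. Apart from the factors $y_i$ outside the groups, $H$ is an $l$-linear form on the quotient spaces $V_{G_g}/\ker D_{G_g}$. This form has norm $\|H\|$, and the $Z_g$ give it a commuting realization of size $n$.

A functional on $V_{G_g}/\ker D_{G_g}$ is a first-order form on $G_g$ with the same norm. Lemmas 2 and 3(a) therefore give

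$$
\mu\le4^n2^l24^l\|H\|\le192^n\|H\|.\tag{1.9}
$$

Choose unit vectors $x_i$ with $|H(x)|=\|H\|$. For $t\in[0,1]^l$, let $x_i(t)=t_gx_i+(1-t_g)J_ix_i$ if $i\in G_g$, and let $x_i(t)=J_ix_i$ otherwise. These vectors have norm at most one.

The polynomial $f(t)=F(x(t))$ is thus bounded by $\|F\|$ on the cube. Its coefficient of $t_1\cdots t_l$ is $H(x)$, and its homogeneous part of degree $j$ is $F^{(j)}(x(t))$. By (1.8), its truncation to degrees less than $2n$ is bounded on the cube by

$$
B=\|F\|+2(9e^2\kappa)^n\mu.
$$

Expand the truncation in products of Chebyshev polynomials, $\prod_gT_{r_g}(2t_g-1)$ with $\sum r_g<2n$. There are at most $8^n$ products, and each coefficient has modulus at most $2^nB$. The derivative of $T_r(2t-1)$ at zero has modulus $2r^2\le3^r$. Hence

$$
\|H\|\le8^n\,2^n\,9^nB=144^nB.
$$

Put $A=192\cdot144$. Since $9e^2\kappa A<1/4$, inequality (1.9) gives $\mu\le A^n\|F\|+\mu/2$. By (1.8),

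$$
\|F\|_{\rm nuc}\le4(67A)^n\|F\|\le C_1^n\|F\|.\qquad\square
$$

### 1.3.4 The general case

*Proof of Theorem 2:* We use induction on $n$, for all $k$ simultaneously. A realization of size zero gives $F=0$.

If the full index set is clustered, Lemma 4 applies. Otherwise, choose $m\ge0$ such that $G_0=\{1,\dots,m\}$ is clustered and $G=\{1,\dots,m+1\}$ is not. Decompose $F$ according to (1.5).

First consider a term with $l\ge2$. Apply Lemma 1 again, to the last variable of $\lambda_l$. The resulting forms on $G_0$ are obtained by fixing that variable, so they are still realized by the leading $l\times l$ blocks. These blocks satisfy (1.7) on $G_0$. By Lemma 4,

$$
\|\lambda_l\|_{\rm nuc}\le2^lC_1^l\|\lambda_l\|\le(4C_1)^l.
$$

The induction hypothesis gives $\|F(x_l,\cdot)\|_{\rm nuc}\le C^{n-l+1}\|F\|$.

For $l=1$, the form $\lambda_1$ is a product of functionals, so $\|\lambda_1\|_{\rm nuc}\le1$. We claim that $x_1=x'+x''$, where $M_G(x')$ and $M_G(x'')$ are singular and $\|x'\|+\|x''\|\le1+2/\delta$.

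Let $\alpha$ violate (1.7). If $a_{G\alpha}=0$, take $x'=0$. Otherwise, duality gives a unit vector $z\in V_G$ with $a_{G1}(z)=0$ and $|a_{G\alpha}(z)|\ge\delta\|a_{G\alpha}\|$. Take

$$
x'=\frac{a_{G\alpha}(x_1)}{a_{G\alpha}(z)}\,z,\qquad x''=x_1-x'.
$$

Then $\|x'\|\le1/\delta$ and $a_{G1}(x')=a_{G\alpha}(x'')=0$, which proves the claim.

By commutativity, the ranges of $M_G(x')$ and $M_G(x'')$ are invariant under all the matrices. Hence $F(x',\cdot)$ and $F(x'',\cdot)$ have commuting realizations of size at most $n-1$. Altogether,

$$
\|F\|_{\rm nuc}\le\Big[(1+2/\delta)C^{n-1}+\sum_{l=2}^n(4C_1)^lC^{n-l+1}\Big]\|F\|\le C^n\|F\|,
$$

because $C\ge\max\{2+4/\delta,\ 64C_1^2\}$. □

**Remark:** Theorem 2 is false over the reals. On $\mathbf R^2$ with the $\ell_1$ norm, the form $W=\sum_ix_{i2}\prod_{i'\ne i}x_{i'1}$ has norm one and a commuting realization of size two. For independent random signs $s_i$,

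$$
W=\mathbf E\Big[\Big(\sum_is_i\Big)\prod_i(x_{i1}+s_ix_{i2})\Big].
$$

These $2^k$ products form a basis. Up to sign, they are the extreme points of the real nuclear unit ball. The real nuclear norm of $W$ is therefore $\mathbf E|\sum s_i|$, which has order $\sqrt k$. Theorem 1 nevertheless holds for real matrices, since its proof may use complex functionals.

## 1.4 ELLIPSOID PROPAGATION

### 1.4.1 A certificate for one stage

Write each $\mathcal M_i$ as a union of ellipsoids of matrices,

$$
\Big\{M(u)=M^{(0)}+\sum_{s=1}^du_sM^{(s)}\ \Big|\ u\in\mathbf R^d,\ \|u\|\le1\Big\},\qquad d\le n^2.
$$

This is no restriction, since we allow $d=0$ and infinite unions.

A pair $(P,P')$ is *certified* for such an ellipsoid if

$$
\big[M^{(s)*}P'M^{(t)}\big]_{s,t=0}^d\preceq\operatorname{diag}(P-\Lambda,\Lambda,\dots,\Lambda)+\Xi\tag{1.10}
$$

for some $\Lambda\succeq0$ and some Hermitian $\Xi$ whose blocks satisfy $\Xi_{st}=-\Xi_{ts}$. Multiplying (1.10) on the right by $(1,u)\otimes I$ and on the left by its transpose gives

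$$
M(u)^*P'M(u)\preceq P-(1-\|u\|^2)\Lambda\preceq P.
$$

A sequence $P_0,\dots,P_k\succeq0$ is *certified* if $(P_{i-1},P_i)$ is certified for every ellipsoid in the description of $\mathcal M_i$. Certified sequences form a convex cone. We need two further facts.

- Since the stages are bounded, $(\tau^2I,I)$ is certified for all of their ellipsoids once $\tau$ is large enough. Take $\Lambda=\tau^2I/2$ and $\Xi=0$.
- If $M(u)$ is a complex scalar of modulus at most one on the unit ball, then $(1,1)$ is certified. The S-lemma [2] gives $\Lambda\ge0$ such that $|M(u)|^2\le1-\Lambda+\Lambda\|u\|^2$ for all real $u$. This is the real part of (1.10), and $\Xi$ absorbs the imaginary part.

### 1.4.2 From decompositions to certificates

**Lemma 5** *Suppose that the stages commute. For any $c,b_1,\dots,b_r\in\mathbf R^n$, there is a real certified sequence with $P_k=cc^T$ and*

$$
\sum_jb_j^TP_0b_j\le2\Big(C^n\sum_j\sup_{M_i\in\mathcal M_i}|c^TM_k\cdots M_1b_j|\Big)^2.\tag{1.11}
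$$

*Proof:* The idea is to realize the forms by a large diagonal system, and then compress its certificate to dimension $n$.

Let $V_i$ be the complex span of $\mathcal M_i$. Take as its unit ball the closed absolutely convex hull of $\mathcal M_i$. The norm of the form $F_j=c^TM_k\cdots M_1b_j$ is then the supremum in (1.11). By Theorem 2,

$$
F_j=\sum_{m\in I_j}\theta_m\prod_i\ell_{mi}(M_i),\qquad\theta_m>0,\qquad|\ell_{mi}|\le1\ \text{on }\mathcal M_i,
$$

where the $I_j$ partition $\{1,\dots,N\}$ and $\Theta=\sum_m\theta_m\le C^n\sum_j\|F_j\|$. Define

$$
N_i(M)=\operatorname{diag}\big(\ell_{1i}(M),\dots,\ell_{Ni}(M)\big)\oplus\tau^{-1}M.
$$

By the two facts above, $(I,I)$ is certified for the image under $N_i$ of each ellipsoid of $\mathcal M_i$.

Let $\eta=(\sqrt{\theta_m})_m$ and $v=(\eta,\epsilon c)$, with $\epsilon>0$. Put

$$
O_k=\operatorname{span}\{v\},\qquad O_{i-1}=\operatorname{span}\{N_i(M)^*o\mid M\in\mathcal M_i,\ o\in O_i\}.
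$$

Let $\Pi_i$ be the orthogonal projector onto $O_i$. Define $L_i:\mathbf C^N\oplus\mathbf C^n\to\mathbf C^n$ by $L_i(p,q)=\epsilon^{-1}\tau^{k-i}q$, and set

$$
P_i=\|v\|^2L_i\Pi_iL_i^*.
$$

Then $P_k=cc^T$. For $M$ in the real span of $\mathcal M_i$,

$$
M^TL_i\Pi_i=L_{i-1}\Pi_{i-1}N_i(M)^*\Pi_i.
$$

Since $\Pi_i\preceq I$, the certificate for $(I,I)$ also certifies $(I,\Pi_i)$. Multiply each of its blocks by $\|v\|L_{i-1}\Pi_{i-1}$ on the left and by the adjoint on the right. By the last identity, the result is (1.10) for $(P_{i-1},P_i)$ and the original matrices.

Let $\eta_j$ agree with $\eta$ on $I_j$ and vanish elsewhere. The space $O_0$ is spanned by the vectors

$$
(p,q)=N_1(M_1)^*\cdots N_k(M_k)^*v.
$$

On such a vector, both $b_j^TL_0(p,q)$ and $\eta_j^Tp$ equal the real number $F_j(M_1,\dots,M_k)$. The two functionals therefore agree on $O_0$, so $\|\Pi_0L_0^*b_j\|\le\|\eta_j\|$. Hence

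$$
\sum_jb_j^TP_0b_j\le(\Theta+\epsilon^2\|c\|^2)\,\Theta\le2\Theta^2
$$

for small $\epsilon$. Finally, the original matrices are real, so we may take real parts of the $P_i$ and of their certificates. □

### 1.4.3 Computing the chain

To allow the centers to move, replace each $M$ by $M\oplus1$, and write $\hat z=(z,1)$. The enlarged stages still commute. Consider the problem

$$
\begin{array}{ll}\text{maximize}&\log\det P_k\\ \text{subject to}&P_0,\dots,P_k\succ0\ \text{ is certified},\\&\hat b^TP_0\hat b\le1,\end{array}\tag{1.12}
$$

with real variables. It has one inequality (1.10), of order $(n+1)(d+1)$, for each $d$-dimensional ellipsoid in the data. Suitable multiples of the identity are feasible. Every feasible point defines a chain

$$
\mathcal E_i=\{z\mid\hat z^TP_i\hat z\le1\}.
$$

*Proof of Theorem 1:* Put $m=n+1$. Let $\mathcal H$ be the closed convex hull of $\{\pm\hat z\mid z\in\mathcal K\}$. It has nonempty interior, and $x^TP_kx\le1$ on $\mathcal H$ at every feasible point. The supremum in (1.12) is therefore finite. We show that any feasible sequence $(P_i^\star)$ whose objective is within $1$ of the supremum has the required property.

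By Auerbach's lemma, there are $h_1,\dots,h_m\in\mathcal H$ and vectors $c_1,\dots,c_m$ such that $x=\sum_j(c_j^Tx)h_j$ for all $x$, and $|c_j^Tx|\le1$ on $\mathcal H$. Apply Lemma 5 to each $c_j$ and the vector $\hat b$, add the sequences, and rescale. We obtain a certified sequence with

$$
\hat b^TP_0\hat b\le1,\qquad P_k=\frac1{2mC^{2m}}\sum_jc_jc_j^T.
$$

The sequence $(1-1/m)P_i^\star+P_i/m$ is feasible. If $\lambda$ is the largest eigenvalue of $(P_k^\star)^{-1}P_k$, comparing determinants gives

$$
(1-1/m)^{m-1}\lambda/m\le e.
$$

Thus $P_k\preceq e^2mP_k^\star$. Whenever $x^TP_k^\star x\le1$, it follows that

$$
\sum_j|c_j^Tx|\le\sqrt m\,\big(2mC^{2m}\cdot e^2m\big)^{1/2}\le\gamma,\qquad\gamma=4m^{3/2}C^m,
$$

and so $x\in\gamma\mathcal H$.

Given $c$, let $t$ be the midpoint of the smallest closed interval containing $c^T\mathcal K$. The functional $(c,-t)$ is bounded in modulus by $\frac12\operatorname{wid}(\mathcal K,c)$ on $\mathcal H$. Hence $|c^Tz-t|\le\frac\gamma2\operatorname{wid}(\mathcal K,c)$ on the last ellipsoid of the chain defined by $(P_i^\star)$. □

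### 1.4.4 A common Lyapunov function

Since our bounds do not depend on $k$, we may let $k\to\infty$.

**Corollary** *Let $\mathcal S$ be a commutative semigroup of real $n\times n$ matrices, all of spectral norm at most $K$, where $K\ge1$. There is a matrix $P$ with*

$$
I\preceq P\preceq2n^3C^{2n}K^2I,\qquad M^TPM\preceq P\quad\text{for all }M\in\mathcal S.
$$

*Proof:* Take every stage to be $\mathcal S\cup\{I\}$. Apply Lemma 5 with $b_1,\dots,b_n$ the standard basis, and sum over $c$ in the same basis. This gives $P_k=I$ and $\mathbf{Tr}\,P_0\le2n^3C^{2n}K^2$.

Each stage contains $I$, so $P_0\succeq\cdots\succeq P_k$. The average $\bar P=k^{-1}\sum_{i=1}^kP_i$ therefore satisfies the two stated bounds. It also satisfies $M^T\bar PM\preceq\bar P+P_0/k$ for all $M\in\mathcal S$. Take a limit point as $k\to\infty$. □

## 1.5 COMPLEX ELLIPSOIDS

We now prove Theorem 3. We may take $b_i=\mathbf 1$, since the centers can be restored by a diagonal linear map at the end. We discard stages with $A_i=0$.

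Put $Q_i=A_iA_i^*$. For a set $S$ of stages, let $Q_S$ be the Hadamard product of the $Q_i$ with $i\in S$. For numbers $p_i$, write $p_S=\prod_{i\in S}p_i$.

### 1.5.1 Weights for a sum

The following weights are a block version of those of Lewis [11], computed as in Cohen and Peng [4]. The last part of the proof is a Gaussian rounding argument in the manner of Nesterov [15].

**Lemma 6** *For any nonempty set $G$ of stages, we can compute weights $p_i>0$ with $\sum_{i\in G}p_i=1$ and the following property. There are random unit vectors $u_i$ for which $z=\sum_{i\in G}A_iu_i$ satisfies*

$$
\mathbf E\,zz^*\succeq\frac1{4n}P(p),\qquad P(p)=\sum_{i\in G}Q_i/p_i.
$$

*Proof:* Work in the range of $\sum_{i\in G}Q_i$, which has dimension $r\le n$. The map

$$
q\mapsto\big(\mathbf{Tr}\,P(q)^{-1}Q_i\big)^{1/2}_{i\in G}
$$

preserves order and is homogeneous of degree $1/2$. It therefore contracts the distance $\max_i|\log(q_i/q_i')|$ by a factor of two.

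At its fixed point, $\sum q_i=\mathbf{Tr}\,P(q)^{-1}P(q)=r$. The normalized fixed point thus satisfies $\mathbf{Tr}\,P(p)^{-1}Q_i=rp_i^2$. Polynomially many iterations give normalized weights with $\mathbf{Tr}\,P(p)^{-1}Q_i\le2np_i^2$.

Let $B_i=P(p)^{-1/2}A_i$ and $S_i=B_iB_i^*$, so that $\sum S_i/p_i=I$. Take a standard complex Gaussian vector $g$, and put $u_i=B_i^*g/\|B_i^*g\|$.

In an eigenbasis of $S_i$, with eigenvalues $\sigma_l$, the matrix $\mathbf E\,B_iu_ig^*$ is diagonal. Jensen's inequality, for the probability measure weighted by $|g_l|^2$, bounds its entries:

$$
\sigma_l\,\mathbf E\frac{|g_l|^2}{(g^*S_ig)^{1/2}}\ge\frac{\sigma_l}{(\mathbf E\,|g_l|^2g^*S_ig)^{1/2}}\ge\frac{\sigma_l}{(2\,\mathbf{Tr}\,S_i)^{1/2}}\ge\frac{\sigma_l}{2\sqrt n\,p_i}.
$$

Thus $y=P(p)^{-1/2}z$ satisfies $\mathbf E\,yg^*\succeq I/(2\sqrt n)$. The Cauchy–Schwarz inequality gives $\mathbf E|v^*y|^2\ge1/(4n)$ for every unit vector $v$. □

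### 1.5.2 The covering ellipsoid

For each $j=1,\dots,k$, color the stages independently and uniformly with $j$ colors. Apply Lemma 6 to each nonempty color class, by a fixed procedure that depends only on that class. This assigns a random weight $p_i\in(0,1]$ to each stage, with $\sum_ip_i\le j$.

**Ellipsoid computation**

1. For each $j$, average $p_i$ over $\lceil k^2\log(k^2/\beta)\rceil$ independent colorings, and add $1/k$. Call the result $q_i^{(j)}$.
2. Form
$$
H_j=\Big(\sum_{|S|=j}q_S^{(j)}\Big)\sum_{|S|=j}Q_S/q_S^{(j)},\qquad Q=\sum_{j=1}^k2^jH_j.
$$
3. Return $\mathcal E=\{\mathbf 1+Q^{1/2}u\mid u\in\mathbf C^n,\ \|u\|\le1\}$.

Entry by entry, the sums in step 2 are elementary symmetric polynomials. The usual recursion evaluates all of them in $O(k^3n^2)$ operations.

We always have $\sum_iq_i^{(j)}\le j+1$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,

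$$
q_i^{(j)}\ge\mathbf E\,p_i\quad\text{for all }i,j,\tag{1.13}
$$

where the expectation is over colorings with $j$ colors.

### 1.5.3 Proof of Theorem 3

*Covering.* Let $z_S$ be the Hadamard product of the vectors $A_iu_i$ with $i\in S$. As in [13, Lemma 4], the Schur product theorem gives $z_Sz_S^*\preceq Q_S$.

A point of $\mathcal K(1)$ has the form $z=\mathbf 1+\sum_{S\ne\emptyset}z_S$. Two applications of the Cauchy–Schwarz inequality give

$$
|w^*(z-\mathbf 1)|\le\sum_j(w^*H_jw)^{1/2}\le(w^*Qw)^{1/2}
$$

for all $w$. Hence $z\in\mathcal E$.

*Tightness.* Assume (1.13), and put $\rho=29\sqrt n$. Fix $w$, and let

$$
h=\max_{z\in\mathcal K(\rho)}\mathbf{Re}\,w^*(z-\mathbf 1).
$$

By comparison of support functions, it suffices to show that $w^*Qw\le h^2$.

Fix a coloring with nonempty classes $G_1,\dots,G_j$, and fix unit vectors $u_i$. Put $z_g=\sum_{i\in G_g}A_iu_i$. Multiplying the $u_i$ in class $g$ by $e^{\mathrm i\theta_g}$ gives a point $z(\theta)\in\mathcal K(\rho)$.

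The function $h-\mathbf{Re}\,w^*(z(\theta)-\mathbf 1)$ is nonnegative and has mean $h$. As in Carathéodory's inequality, its Fourier coefficients have modulus at most $h$. The coefficient at $(1,\dots,1)$ yields

$$
|w^*(z_1\circ\cdots\circ z_j)|\le2h\rho^{-j}.
$$

Choose the $u_i$ according to Lemma 6, independently for different classes. Squaring, taking expectations and using the Schur product theorem, we obtain

$$
\sum_{S\text{ colorful}}\frac{w^*Q_Sw}{p_S}\le4h^2\Big(\frac{4n}{\rho^2}\Big)^j.\tag{1.14}
$$

Here $S$ is *colorful* if it contains exactly one stage of each color. If some class is empty, (1.14) holds trivially.

We now average (1.14) over colorings. A fixed set $S$ of $j$ stages is colorful with probability at least $e^{-j}$. Let $i\in S$. Conditioning on $S$ being colorful gives the class of $i$ the same distribution as conditioning on no other member of $S$ sharing its color. The latter event has probability $(1-1/j)^{j-1}\ge1/e$. Therefore

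$$
\mathbf E[\,p_i\mid S\text{ colorful}\,]\le e\,\mathbf E\,p_i\le e\,q_i^{(j)}.
$$

The function $p\mapsto1/p_S$ is convex, so Jensen's inequality gives

$$
\sum_{|S|=j}\frac{w^*Q_Sw}{q_S^{(j)}}\le4h^2\Big(\frac{4e^2n}{\rho^2}\Big)^j.
$$

Also, $\sum_{|S|=j}q_S^{(j)}\le(j+1)^j/j!\le e^j$. Since $8e^3/29^2<1/5$,

$$
w^*Qw\le4h^2\sum_{j\ge1}\Big(\frac{8e^3n}{\rho^2}\Big)^j\le h^2.
$$

*Optimality.* Take $k=n$, and let $A_i$ be the $i$th standard basis vector. Then $\mathcal K(\rho)$ is the polydisc of radius $\rho$ centered at $\mathbf 1$.

Suppose that an ellipsoid $\{x\mid(x-x_0)^TP(x-x_0)\le1\}$ in $\mathbf R^{2n}$ lies between $\mathcal K(1)$ and $\mathcal K(\rho)$. Averaging its defining inequality over the torus of radius one centered at $\mathbf 1$ gives $\mathbf{Tr}\,P\le2$. Its coordinate half-widths are at most $\rho$, so

$$
P_{ll}\ge1/(P^{-1})_{ll}\ge\rho^{-2}.
$$

Hence $2n\rho^{-2}\le2$, that is, $\rho\ge\sqrt n$. □

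## 1.6 SUMMARY

- For commuting stages with a full-dimensional output set, ellipsoids can be propagated with a total loss that depends only on the dimension. For finite unions of ellipsoids, one convex program does this.
- The underlying fact is that complex multilinear forms with a commuting realization of size $n$ have nuclear and supremum norms within $C^n$ of each other, for all norms and all orders.
- For complex ellipsoids whose centers have no zero entry, a precomputed ellipsoid attains the optimal order $\sqrt n$ in the level of uncertainty. The $O(n^3)$ weight computation of [13] then applies unchanged.

Theorems 1 and 2 establish independence of the number of stages, but their constants are too large to predict numerical performance. We do not know whether their exponential dependence on $n$ is necessary.
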